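# Polynomial-time identification of sparse single-index varying-coefficient models with dependent covariates: the role of self-intersections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $d$ varying coefficients of a single-index varying-coefficient model trace a curve in $R^d$. We show that the way this curve meets itself decides whether a sparse index can be computed from about as few observations as a sparse linear regression needs, when the law of the covariates is unknown. We assume fixed $d$, bounded smooth coefficients, independent sub-Gaussian errors, and sub-Gaussian covariates satisfying density and overlap conditions. For statistical query algorithms the answer is exact. A regular curve is tractable if and only if it cannot be cut into two arcs with two common points. If the index covariates are independent of the others, a curve is tractable if and only if two such arcs never share a set of positive length. Tractability is therefore generic exactly when $d\ge3$, or $d\ge2$ under independence. For tractable curves, a polynomial-time procedure estimates the model and, under a minimum signal condition, separates zero, constant and varying coefficients.

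**Keywords** Computational–statistical gap · Model identification · Single-index varying-coefficient model · Statistical query · Variable selection

## 1 Introduction

We observe $n$ independent copies of $(X,Z,Y)$ from the model

$$Y=g^\top(X^\top\beta)Z+\varepsilon, \tag{1}$$

where $X\in R^p$, $Z\in R^q$ and $\|\beta\|=1$. Both $p$ and $q$ may exceed $n$. Put $T=X^\top\beta$, and let $S$ be an unknown set of $d$ subscripts that contains all varying coefficients. Then (1) reads

$$Y=\gamma(T)^\top Z_S+\theta^\top Z+\varepsilon,\qquad \theta_S=0. \tag{2}$$

We call $\gamma=(g_k)_{k\in S}$ the *coefficient curve*. Let $s$ bound the number of nonzero entries of $(\beta,\theta)$, and let $\ell=\log(npq)$.

Lai et al. (2021) select variables in (1) and separate constant from varying effects. Their dimension is fixed, their procedure starts from a root-$n$ consistent estimate of $\beta$, and they leave high dimensions open. Related penalized methods appear in Feng and Xue (2015) and Guan et al. (2023), and Klopp and Pensky (2015) treat large $q$ with an observed index. When the index is unknown and $p$ is large, the starting value is the main obstacle, because least squares is not convex in $\beta$. We ask when the model can be identified in polynomial time from about $s\ell$ observations.

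The known routes to this sample size restrict either the link or the design. In single-index models, monotone links can be learned under general designs (Kalai and Sastry 2009; Kakade et al. 2011). Non-monotone links are understood for Gaussian $X$ (Damian et al. 2024; Chen et al. 2026). Known links have also been treated for spherically symmetric or nearly Gaussian $X$ (Bruna et al. 2023). For varying coefficients, Na et al. (2019) give convex estimators and even allow a separate index for each coefficient. They need $X$ independent of $Z$, a known density for $X$, and $Eg_k'(T)\ne0$. Wu and Maggioni (2026) allow non-injective links with observed vector responses, using a sample size polynomial in the ambient dimension.

We show that varying coefficients provide a third route. It needs neither monotonicity nor knowledge of the design, and $Z$ may depend on $X$ in an unknown nonlinear way. Under conditions C1–C5 below, we determine exactly which curves are tractable for statistical query algorithms. In the dependent case the classification covers regular curves. The table summarizes which curves are tractable.

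| Design | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $Z$ independent of $X$ | exactly the monotone curves | generic curves | generic curves |
| Unknown dependence, with overlap | no non-monotone curve | an open set of curves fails | generic curves |

The effect cannot be seen at any one value of $Z$. There are tractable curves for which every single-index model with link $z^\top\gamma$, $z\neq0$, is intractable (Example 1).

Several tools come from earlier work. Transforming the response goes back to inverse regression (Li 1991) and is central in Damian et al. (2024). Damian et al. (2025) and Diakonikolas et al. (2025) condition on directions already found, in Gaussian multi-index models. Our potential arguments follow the Isotron of Kalai and Sastry (2009) and multicalibration (Hébert-Johnson et al. 2018). The lower bound uses the correlation argument of Feldman et al. (2017) and the hidden-direction construction of Diakonikolas et al. (2017). The genericity argument is in the manner of Whitney (1936). Cornacchia et al. (2025) obtain a different generic tractability by randomly shifting a known design. Our contribution is the two geometric criteria and the proofs that they are necessary and sufficient.

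Section 2 presents the procedure and its guarantees. Section 3 contains the lower bounds and examples, and Sect. 4 a discussion. Proofs are in the Appendix.

## 2 A two-stage procedure without an initial estimator

The procedure uses a constant $K\ge1$ from the conditions below and a fixed bound $\bar d\ge d$. It does not use $s$, $\gamma$ or the law of the covariates. We split the sample into four equal parts.

- *Stage 1* With the first part, build a list of polynomial length, one member of which is close to the truth.
- *Stage 2* With the second part, refine every member of the list.

The last two parts are used to choose one member and to classify the coefficients.

Fix an interval $I=[t_L,t_R]$, where $-\infty\le t_L<t_R\le\infty$. We call a variable $V$ sub-Gaussian with constant $K$ if $E\exp(V^2/K^2)\le2$.

- *C1* We have $p\ge2$ and $T\in I$ almost surely. For every unit vector $v$, $v^\top X$ is sub-Gaussian with constant $K$. Every orthogonal projection of $X$ onto a line or a plane has a density bounded by $K$.
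- *C2* The map $\gamma:R\to R^d$ is twice continuously differentiable. The quantities $\|\gamma(t)\|$, $\|\gamma'(t)\|$, $\|\gamma''(t)\|$ and $\|\theta\|$ are at most $K$, and $E\|\gamma'(T)\|^2\ge1/K$.
- *C3* The error $\varepsilon$ has mean zero and is independent of $(X,Z)$. Both $\varepsilon$ and $v^\top Z$, for every unit vector $v$, are sub-Gaussian with constant $K$.
- *C4* Either $Z_S$ has a density bounded by $K$, or one of its coordinates equals 1 and the others, if any, have such a density. For every $b\in R^p$, the smallest eigenvalue of $E(ZZ^\top\mid T,b^\top X)$ is at least $1/K$.
- *C5* (Overlap) For $b\in R^p$ and $a\in R^q$, let $P_1$ and $P_2$ be the laws of $(T,b^\top X)$ and $(Z_S,\theta^\top Z,a^\top Z)$, and let $P_{12}$ be their joint law. Then $\mathrm{KL}(P_1\otimes P_2\,\|\,P_{12})\le K$ for all $b$ and $a$.

Condition C1 involves no symmetry or linearity of conditional means. It holds, for example, for independent centred sub-Gaussian coordinates with bounded densities (Rudelson and Vershynin 2015).

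Condition C5 is trivial under independence. For a suitable $K$, it also holds when $Z=m(X)+N(0,\Sigma)$, where $\Sigma$ has eigenvalues bounded away from zero and $m$ is any map with $m(X)$ sub-Gaussian. Indeed, by data processing and convexity, the divergence is at most a multiple of $E\|\Pi\{m(X)-m(X')\}\|^2$. Here $X'$ is an independent copy of $X$ and $\Pi$ is a projection of rank at most $d+2$. Correlated Gaussian designs are a special case.

By a *curve* we mean a bounded $C^2$ map $R\to R^d$ with bounded first and second derivatives. At an infinite endpoint of $I$ it must have a limit, which we take as its value there. For $t_L<u<t_R$, its *contact set* at the cut $u$ is

$$\mathcal C(u)=\gamma([t_L,u))\cap\gamma((u,t_R]). \tag{3}$$

A curve is *regular* if its derivative does not vanish in the interior of $I$ and each endpoint value is taken only once on $I$. Length means one-dimensional Hausdorff measure.

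Our guarantees hold uniformly near a reference curve $\gamma^*$, in either of two settings.

- *(a)* Every contact set of $\gamma^*$ has length zero, and $Z$ is independent of $X$.
- *(b)* The curve $\gamma^*$ is regular, and each of its contact sets has at most one point.

### 2.1 Stage 1: a list of starting values

Write $\vartheta=(b,a)\in R^p\times R^q$ and $\vartheta_0=(\beta,\theta)$. Given a batch of $m$ observations of a random vector $V$, let $\hat EV$ be the coordinatewise median of $\lceil24\ell\rceil$ group means. Set $\hat EV=0$ if the batch is too small. Define

$$\mathrm{step}_\mu(\vartheta,V)=\mathrm{soft}_{\mu\lambda_m}(\vartheta+\mu\hat EV),\qquad\lambda_m=C_0\sqrt{\ell/m}. \tag{4}$$

Here $\mathrm{soft}$ is coordinatewise soft thresholding, and $C_0$ is a large constant depending on $K$ and $\bar d$.

For each nonempty $S'\subset\{1,\dots,q\}$ with $|S'|\le\bar d$, let $Z_{-S'}$ be $Z$ with the coordinates in $S'$ set to zero. Put

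$$W=(Y,\ Z_{S'},\ b^\top X,\ a^\top Z).$$

Let $\phi_1,\phi_2,\dots$ be a fixed enumeration of the functions $\pm\cos(\omega^\top w)$ and $\pm\sin(\omega^\top w)$ with rational $\omega\in R^{|S'|+3}$.

For each positive integer $M$ with $(2M)^{M^4+1}\le n$, grow a tree of depth $M^4$ from the root $\vartheta=0$. Divide the first part of the sample into $M^4$ equal batches, one for each level. The $2M$ children of a node $\vartheta$ are $\mathrm{step}_{M^{-2}}(\vartheta,V)$ for

$$V=(\phi_j(W)X,\ 0)\quad\text{or}\quad V=(0,\ \phi_j(W)Z_{-S'}),\qquad j\le M. \tag{5}$$

Each tree has at most $n$ nodes. The list consists of all pairs $(S',\vartheta)$ obtained in this way.

**Theorem 1** *Fix $K$, $\bar d$, $I$, $\eta>0$ and a curve $\gamma^*$. There is a constant $A$, depending only on these, with the following property. Suppose that C1–C5 hold, that (a) or (b) holds, and that*

$$\sup_t\|\gamma(t)-\gamma^*(t)\|\le1/A,\qquad n\ge As\ell .$$

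*Then, with probability at least $1-1/n$, the list contains a pair $(S,\vartheta)$ with $\|\vartheta-\vartheta_0\|\le\eta$.*

The idea is that, when no step in (5) makes progress, $T$ has conditional mean $b^\top X$ given $W$. The two arcs on either side of the cut $u=b^\top X$ must then produce the same values of $z^\top\gamma$ for many $z$. Under overlap, this forces the arcs to share both a highest and a lowest point. Under independence, it forces them to share a set of positive length.

### 2.2 Stage 2: refinement

Let $\mathsf B$ be the centred cardinal cubic B-spline. Let $\mathcal H$ consist of the functions $h(t)=\sum_jw_j\mathsf B(nt-j)$, where $w_j\in R^{|S'|}$ and $w_j=0$ for $|j|>n^2$. We require the $i$th differences of $(w_j)$ to be bounded coordinatewise by $4Kn^{-i}$ for $i=0,1,2$. Thus $\mathcal H$ is a polytope, and the coordinates of $h$, $h'$ and $h''$ are bounded by $4K$.

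Put $J=\lceil C_0\log n\rceil$ and divide the second part of the sample into $2J$ equal batches. Starting from each member of the list, repeat the following $J$ times.

1. Normalize $b$ to unit length and put $U=b^\top X$.
2. On a fresh batch, minimize $\sum_i\{Y_i-h(U_i)^\top Z_{iS'}-a^\top Z_i\}^2$ over $h\in\mathcal H$. Call the solution $\hat h$, and put $\hat f=\hat h(U)^\top Z_{S'}+a^\top Z$.
3. On another fresh batch, replace $\vartheta$ by $\mathrm{step}_\mu(\vartheta,(Y-\hat f)F)$, where $F=(\{\hat h'(U)^\top Z_{S'}\}X,\ Z_{-S'})$.

The step size $\mu$ is a small constant depending on $K$ and $\bar d$. A run is discarded if $b=0$ or $\|a\|>K+1$ at some point. Otherwise its last fit $\hat f$ is a candidate.

### 2.3 Selection and model identification

On the third part of the sample, clip $Y$ and all candidates at $\pm C_0\sqrt{\log n}$, and choose the candidate with the least squared error. Write this candidate, unclipped, as $\hat g(X^\top\hat\beta)^\top Z$.

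On the fourth part, compute the mean and standard deviation of each $\hat g_k(X^\top\hat\beta)$. Declare $g_k$ varying if the standard deviation exceeds $\tau_n$. Otherwise declare it a nonzero constant if the absolute mean exceeds $\tau_n$, and zero if not. Select $X_j$ if $|\hat\beta_j|>\tau_n'$. A true coefficient counts as constant when $g_k(T)$ is almost surely constant.

The whole procedure needs $q^{\bar d}\,\mathrm{poly}(n,p,q)$ elementary operations and convex quadratic programs of polynomial size. Put

$$r_n=\sqrt{s\ell\log n/n}+n^{-2/5}\log^3n .$$

**Theorem 2** *Fix $K$, $\bar d$, $I$ and a curve $\gamma^*$. There is a constant $A$ such that the following holds. Consider any sequence of models satisfying C1–C5 and (a) or (b), with $\sup_t\|\gamma(t)-\gamma^*(t)\|\le1/A$ and $r_n\to0$. With probability tending to one:*

(i) *For a constant $C$ depending only on $K$ and $\bar d$,*
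$$\min_\pm\|\hat\beta\pm\beta\|+\|\hat g(X^\top\hat\beta)-g(T)\|_{L^2}\le Cr_n .$$

(ii) *Suppose $r_n/\tau_n\to0$, every varying $g_k(T)$ has standard deviation at least $2\tau_n$, and every nonzero constant has absolute value at least $2\tau_n$. Then all $q$ coefficients are classified correctly.*

(iii) *If every nonzero $|\beta_j|$ is at least $2\tau_n'$, then at most $(Cr_n/\tau_n')^2$ index variables are misclassified. In particular, selection is exact if $r_n/\tau_n'\to0$.*

**Remark 1** Up to logarithms, $r_n$ is the sum of the usual rates for sparse linear regression and for a twice differentiable univariate function. The geometry of the curve is used only in Stage 1. If that stage is replaced by exhaustive search over $S'$ and a net of $s$-sparse vectors, the same proof gives (i)–(iii) for every $\gamma$ under C1–C5. The obstructions in the next section are therefore computational.

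## 3 Lower bounds and examples

### 3.1 Necessity of the geometric conditions

A *statistical query algorithm with sample size $n$* adaptively chooses functions $\phi(X,Z,Y)\in[0,1]$. For each, an oracle returns a number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi=E\phi$. This is the VSTAT model of Feldman et al. (2017). The algorithm must work for every valid oracle.

**Theorem 3** *Let $\gamma$ be a curve that satisfies one of the following.*

(i) *Some contact set has positive length. In this case put $k=3$.*

(ii) *There are interior points $t_1,t_2<u<t_3,t_4$ of $I$ with $\gamma(t_1)=\gamma(t_3)\ne\gamma(t_2)=\gamma(t_4)$, and $\gamma'\ne0$ on the interval they span. In this case put $k=2$.*

*Then there are constants $K,C,c>0$, depending only on $\gamma$ and $I$, with the following property. Let $2\le s\le p$ and $q=d$. Consider a statistical query algorithm with sample size $n$ that makes at most $Q$ queries and returns at most $Q$ vectors. There are a model with curve $\gamma$ satisfying C1–C5, and a valid oracle, for which the probability of returning a vector within $1/4$ of $\pm\beta$ is at most*

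$$CQn^2\exp\{-c\min(sn^{-1/k},\ pn^{-2/k})\}.$$

*In case (i), the model has $Z$ independent of $X$. The algorithm may be randomized and may know $\gamma$.*

For $p=s^2$, polynomially many queries thus require $n\ge s^{k-o(1)}$. In case (i) there is a gap even without sparsity, since $s=p$ gives $n\ge p^{3/2-o(1)}$.

Call a curve $\gamma$ *tractable* if for every $K$ there are a constant $A$ and a statistical query algorithm with the following property. Whenever C1–C5 hold with curve $\gamma$ and $n\ge As\ell$, the algorithm makes at most $(npq)^A$ queries and returns at most $(npq)^A$ vectors. With probability at least $1/2$, one of them is within $1/4$ of $\pm\beta$. Call $\gamma$ *tractable under independence* if this is required only when $Z$ is independent of $X$.

**Corollary 1** *A regular curve is tractable if and only if each of its contact sets has at most one point. An arbitrary curve is tractable under independence if and only if each of its contact sets has length zero.*

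### 3.2 The number of varying coefficients

Call a property *generic* if, for every curve $\gamma$, the curve $\gamma(t)+w\tanh t$ has it for Lebesgue-almost every $w\in R^d$.

**Corollary 2** *Tractability is generic if and only if $d\ge3$. Tractability under independence is generic if and only if $d\ge2$. Below these thresholds, the property fails on a nonempty $C^1$-open set of curves. For $d=1$, a curve is tractable under independence if and only if it is monotone on $I$.*

In the examples, $I=[-3,3]$.

**Example 1** The curve $(\cos t,\sin2t)$ is regular and crosses itself once, at $t=\pm\pi/2$. It is therefore tractable. No nonzero linear combination of its coordinates is monotone, so each such combination is intractable as a single-index link.

**Example 2** The curve $(\cos t,\sin3t)$ is regular and crosses itself at $t=\pm\pi/3$ and $t=\pm2\pi/3$. The contact set $\mathcal C(0)$ has two points. The curve is tractable under independence, but not under unknown dependence.

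**Example 3** The curve $(\cos t,\cos2t)$ retraces itself. It is not tractable even under independence.

## 4 Discussion

Additional varying coefficients enlarge the model, but they can make its index easier to compute. Under C1–C5, three generic coefficients remove the need for an initial estimator, a monotone link or a known design.

The results have limits. The constant $A$ comes from a compactness argument, and the trees of Stage 1 are large, so the procedure is not meant for direct use. The lower bounds concern recovery of the index by statistical query algorithms, and do not cover all polynomial-time algorithms. The running time contains the factor $q^{\bar d}$. Condition C4 excludes discrete covariates with varying effects, apart from an intercept. Explicit constants, growing $d$ and the corresponding criterion for discrete $Z_S$ remain open.

## Appendix: Technical proofs

Until the proof of Theorem 3, $C$ and $c$ denote positive constants depending only on $K$ and $\bar d$. Norms in $L^r$ refer to a fresh observation.

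**Lemma 1** *Suppose the coordinates of $V$ have second moments at most $C$, and $m\ge\lceil24\ell\rceil$. If $C_0$ is large enough, then with probability at least $1-n^{-2}$,*

$$\|\mathrm{step}_\mu(\vartheta,V)-\vartheta_0\|\le\|\vartheta+\mu EV-\vartheta_0\|+2\mu\lambda_m\sqrt s .$$

*Proof* By Chebyshev's inequality, a group mean of one coordinate misses its expectation by more than $\lambda_m$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-3\ell}$. Hence all $p+q$ errors are at most $\lambda_m$ with the stated probability.

On this event, compare the thresholded vector with $\vartheta+\mu EV$. Outside the support of $\vartheta_0$, its coordinates are no larger in absolute value. On the support, they differ by at most $2\mu\lambda_m$. □

The next lemma is the main step. In it $S'=S$.

**Lemma 2** *Fix $K$, $I$, $\eta>0$ and $\gamma^*$. The following holds for all sufficiently large $M$, uniformly in $p$ and $q$. Assume C1–C5, (a) or (b), and $\sup_t\|\gamma(t)-\gamma^*(t)\|\le1/M$. If $a_S=0$ and $\eta\le\|\vartheta-\vartheta_0\|\le K+1$, then some $V$ in (5) satisfies $(\vartheta_0-\vartheta)^\top EV\ge1/M$.*

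*Proof* Suppose the claim fails along a sequence $M\to\infty$. Put

$$U=b^\top X,\qquad R=T-U,\qquad N=a^\top Z,\qquad D=(\theta-a)^\top Z .$$

The inner products in the claim are $E\{\phi_j(W)R\}$ and $E\{\phi_j(W)D\}$.

*Step 1: passing to a limit.* The vectors $(T,U,Z_S,N,D,\varepsilon)$ have fixed dimension and are uniformly sub-Gaussian. Pass to a subsequence along which they converge in law, and along which the setting (a) or (b) and the position of any intercept are fixed. We may also assume $\|\beta-b\|\to\delta_1$ and $\|\theta-a\|\to\delta_2$, with $\delta_1^2+\delta_2^2\ge\eta^2$.

From now on the same letters denote the limit, and $\gamma$ stands for $\gamma^*$. Thus $Y=\gamma(T)^\top Z_S+N+D+\varepsilon$. The limit has the following properties.

- The index $T$ lies in $I$ and has a density. If $\delta_1>0$, then $R$ has a density too. The density condition on $Z_S$ persists, so every closed cone that contains $Z_S$ almost surely has positive Lebesgue measure.
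- We have $ED^2\ge\delta_2^2/K$, by C4 and uniform integrability.
- We have $E\|\gamma'(T)\|^2\ge1/K$. Indeed, uniform convergence of curves with bounded second derivatives implies uniform convergence of their first derivatives.
- The error is independent of the other variables. In setting (a), $(T,U)$ is independent of $(Z_S,N,D)$.
- Let $P^\otimes$ be the product of the laws of $(T,U)$ and $(Z_S,N,D)$. By C5 and lower semicontinuity of the divergence, every null event of the joint law is $P^\otimes$-null.

The family $(\phi_j)$ is closed under negation. Hence $E(Re^{i\omega^\top W})=E(De^{i\omega^\top W})=0$ for rational $\omega$, and by continuity for all $\omega$. The characteristic function of $\varepsilon$ is entire, so it is nonzero on a dense set and can be divided out. By uniqueness of Fourier transforms,

$$E(R\mid W_0)=E(D\mid W_0)=0,\qquad W_0=(\gamma(T)^\top Z_S+D,\ Z_S,\ U,\ N). \tag{6}$$

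*Step 2: $D=0$.* Let $H(u,z)$ be the essential supremum of $z^\top\gamma(t)$ under the conditional law $P(dt\mid U=u)$ of $T$. It is jointly measurable, being the limit of $j^{-1}\log\int e^{jz^\top\gamma(t)}P(dt\mid u)$. Almost surely $T$ lies in the support of $P(\cdot\mid U)$, so $\gamma(T)^\top Z_S\le H(U,Z_S)$.

The event $\{\gamma(T)^\top Z_S+D>H(U,Z_S)\}$ is determined by $W_0$, and $D>0$ on it. By (6) it is null, and hence $P^\otimes$-null. But under $P^\otimes$, its conditional probability given $(U,Z_S,D)$ is positive whenever $D>0$. Therefore $D\le0$ almost surely. Since $ED=0$, we get $D=0$ and $\delta_2=0$.

It follows that $\delta_1>0$, so $R\ne0$ almost surely. Moreover (6) gives

$$E\{R\mid\gamma(T)^\top Z_S,\ Z_S,\ U\}=0. \tag{7}$$

Call $t\in I$ *simple* if no other point of $I$ has the same image. The image of a non-simple point lies in $\mathcal C(u)$ for some rational $u$. In both settings the union of these sets has length zero. Also, $\gamma$ is bi-Lipschitz near each point where $\gamma'\ne0$. So Lebesgue-almost every $t\in I$ with $\gamma'(t)\ne0$ is simple.

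*Step 3: contradiction in setting (a).* For bounded measurable $\psi$, put $\Psi(z)=E\{R\psi(U)e^{iz^\top\gamma(T)}\}$. By (7) and independence, almost surely $\Psi(xZ_S)=0$ for all rational $x$, and hence for all real $x$. The analytic function $\Psi$ thus vanishes on a set of positive measure, and so everywhere. Therefore $E\{R\mid\gamma(T),U\}=0$.

Choose a compact set $B$ of simple points with $P(T\in B)>0$. The event $\{T\in B\}$ equals $\{\gamma(T)\in\gamma(B)\}$, and on it $T$ is a continuous function of $\gamma(T)$. Hence $R=E\{R\mid\gamma(T),U\}=0$ on this event. This contradicts $R\ne0$.

*Step 4: contradiction in setting (b).* We have $E(R\mid U)=0$ and $R\ne0$. So for almost every $u$, the law $P(\cdot\mid u)$ charges both $\{t<u\}$ and $\{t>u\}$. Let $F_u^-$ and $F_u^+$ be the supports of these two restrictions in the compact space $I$, and put

$$H^\pm(u,z)=\max_{t\in F_u^\pm}z^\top\gamma(t).$$

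On the event $\{\gamma(T)^\top Z_S>H^-(U,Z_S)\}$ we have $R>0$ almost surely. By (7) this event is null, and hence $P^\otimes$-null. Thus $H^-(u,z)=H(u,z)$ for almost every $(u,z)$ under the product law. The same argument applies to $H^+$, and with $-z$ in place of $z$.

Consequently, for almost every $u$, there is a cone of positive measure on which $z^\top y$ has the same maximum over $y\in\gamma(F_u^-)$ as over $y\in\gamma(F_u^+)$, and also the same minimum. Since $T$ is almost surely simple, we can fix such a $u$ for which $\Gamma=\gamma(F_u^-)\cup\gamma(F_u^+)$ has at least two points.

The support function of $\Gamma$ is differentiable almost everywhere, and at such points the maximizer is unique. So we can choose $z$ in the cone such that $z^\top\gamma'(u)\ne0$ and $z^\top y$ has a unique maximizer $y_1$ and a unique minimizer $y_2$ over $\Gamma$. These two points are distinct, and each lies in both images. Thus

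$$y_i=\gamma(t_i^-)=\gamma(t_i^+),\qquad t_i^\pm\in F_u^\pm,\qquad t_i^-\le u\le t_i^+,\qquad i=1,2.$$

Suppose $t_i^-=t_i^+=u$. Then $F_u^-$ and $F_u^+$ accumulate at $u$ from the left and from the right. Extremality of $\gamma(u)$ would give $z^\top\gamma'(u)=0$, which we excluded. So both open intervals $(t_i^-,t_i^+)$ are nonempty and have $u$ in their closure. At least one $y_i$ differs from $\gamma(u)$, and its interval contains $u$. The two intervals therefore share a point $u'$. Then $\mathcal C(u')$ contains both $y_1$ and $y_2$, contradicting (b). □

**Proof of Theorem 1** Fix a large $M$ for which Lemma 2 holds. For large $A$, the tree for this $M$ and $S'=S$ is grown, and its batches are large enough for Lemma 1.

Every $V$ in (5) has $\|EV\|\le C$, by C1 and C3. Consider a node with error $e=\|\vartheta-\vartheta_0\|\in[\eta,K+1]$, and take $V$ from Lemma 2. Then

$$\|\vartheta+M^{-2}EV-\vartheta_0\|^2\le e^2-2M^{-3}+CM^{-4}\le e^2-M^{-3}.$$

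The next batch is independent of the node. By Lemma 1, with probability at least $1-n^{-2}$ the corresponding child has error at most

$$e-\frac{M^{-3}}{2(K+1)}+C\sqrt{s\ell/n}\le e-\frac{M^{-3}}{4(K+1)},$$

provided $A$ is large. The root has error at most $K+1$. Following these children, we reach error below $\eta$ within $4(K+1)^2M^3\le M^4$ steps. Since $M^4\le n$, a union bound along this one path finishes the proof. □

**Lemma 3** *Assume C1 and C2. Let $\|b\|=1$ and $U=b^\top X$.*

(i) *For every measurable $h:R\to R^d$, we have $\min_\pm\|b\pm\beta\|\le C\|h(U)-\gamma(T)\|_{L^2}$.*

(ii) *There is a nondecreasing function $\omega$, depending only on $K$ and $\bar d$, with $\omega(0+)=0$, such that $\|h'(U)-\gamma'(U)\|_{L^4}\le\omega(\|h(U)-\gamma(U)\|_{L^2})$ for all $h\in\mathcal H$.*

*Proof* If $\psi:R\to R^d$ satisfies $\|\psi''\|\le C$, then

$$\mathrm{Leb}\{|t|\le L:\ \|\psi(t)\|\le\delta,\ \|\psi'(t)\|\ge x\}\le(1+4CL/x)\,4\delta/x. \tag{8}$$

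To see this, cut $[-L,L]$ into at most $1+4CL/x$ intervals of length at most $x/(2C)$. On an interval that meets the set, some unit linear form of $\psi$ has derivative at least $x/2$. That interval contributes at most $4\delta/x$.

For (i), change the sign of $b$ if necessary and write $\beta=b\cos\alpha+v\sin\alpha$, where $v\perp b$ is a unit vector and $0<\alpha\le\pi/2$. The case $\alpha=0$ is trivial. By C1 and C2, we can choose constants $x$ and $L$ such that, with probability at least $2x$, we have $\|\gamma'(T)\|\ge x$ and $|T|,|U|\le L$.

For each value $u$ of $U$, apply (8) to $\psi=\gamma-h(u)$ with $\delta=\kappa\sin\alpha$. The corresponding values of $v^\top X$ have measure at most $C\kappa$. Since $(U,v^\top X)$ has a bounded density, the part of the above event on which $\|\gamma(T)-h(U)\|\le\kappa\sin\alpha$ has probability at most $C\kappa$. This is at most $x$ for a small constant $\kappa$. Hence $E\|\gamma(T)-h(U)\|^2\ge x\kappa^2\sin^2\alpha$, while $\|b-\beta\|^2\le2\sin^2\alpha$.

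For (ii), let $\psi=h-\gamma$ and $\|\psi(U)\|_{L^2}\le\delta$. By (8) and Markov's inequality,

$$P(\|\psi'(U)\|\ge x)\le P(|U|>L)+\delta+4K(1+4CL/x)\sqrt\delta/x .$$

Let $\delta\to0$, then $L\to\infty$, then $x\to0$, and use that $\psi'$ is bounded. □

**Proof of Theorem 2** Let $f=E(Y\mid X,Z)$. Consider one round with $S'=S$, conditionally on the earlier batches. Suppose $\|b\|=1$ and $e=\|\vartheta-\vartheta_0\|\le\eta_0$, where the constant $\eta_0\le1/2$ is chosen below. The batch size is $m\asymp n/\log n$. Put $\zeta=n^{-2/5}\log^3n$.

*Step 1: the least squares fit.* Let $\bar f=\bar h(U)^\top Z_S+a^\top Z$ be the $L^2$ projection of $f$ onto the convex set $\mathcal F=\{h(U)^\top Z_S+a^\top Z:h\in\mathcal H\}$. We claim that

$$P(\|\hat f-\bar f\|_{L^2}>\zeta)\le C(\log n)^{-9/4}. \tag{9}$$

We use two results from van der Vaart and Wellner (1996). By their Corollary 2.7.4, functions on $R$ that are uniformly bounded together with two derivatives have $L^2$ bracketing entropy at most $Cx^{-1/2}$ at scale $x$ under a sub-Gaussian law. By their Lemma 3.4.2, a uniformly bounded class with this entropy and $L^2$ radius $C\zeta$ satisfies

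$$E\sup|(\mathbb P_m-P)\psi|\le Cm^{-1/2}\zeta^{3/4}(1+m^{-1/2}\zeta^{-5/4}). \tag{10}$$

Let $\rho_h=\{Y-h(U)^\top Z_S-a^\top Z\}^2$. Then $|\rho_{h_1}-\rho_{h_2}|\le\Omega\|h_1(U)-h_2(U)\|$, where $\Omega=C\{(Y-a^\top Z)^2+\|Z_S\|^2\}$ has exponential tails. Restrict the loss differences to the event $\Omega\le C\log n$. This changes their means by at most $n^{-2}$, and changes no sample value with probability at least $1-n^{-2}$.

Consider those $h$ whose fit is within $\zeta$ of $\bar f$. By C4 they satisfy $\|h(U)-\bar h(U)\|_{L^2}\le C\zeta$. So (10) applies to the restricted differences $(\rho_h-\rho_{\bar h})/\log n$.

If $\|\hat f-\bar f\|_{L^2}>\zeta$, convexity gives an $h$ between $\bar h$ and $\hat h$ whose fit is at distance exactly $\zeta$ from $\bar f$ and for which $\mathbb P_m(\rho_h-\rho_{\bar h})\le0$. The projection property gives $P(\rho_h-\rho_{\bar h})\ge\zeta^2$. By Markov's inequality, this has probability at most $Cm^{-1/2}\zeta^{-5/4}\log n+n^{-2}$, which proves (9).

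*Step 2: contraction.* Assume $\|\hat f-\bar f\|_{L^2}\le\zeta$. Put $\tilde f=\gamma(U)^\top Z_S+a^\top Z$, so that $\|f-\tilde f\|_{L^2}\le Ce$.

Take a smooth cutoff $\chi$ that equals one on $[-n/2,n/2]$ and vanishes outside $[-n,n]$, with $|\chi|,|\chi'|,|\chi''|\le1$. The spline coefficients $w_j=(\chi\gamma)(j/n)$ give some $f_n\in\mathcal F$ with $\|f_n-\tilde f\|_{L^2}\le C/n$. Hence $\|f-\bar f\|_{L^2}$ and $\|f-\hat f\|_{L^2}$ are at most $C(e+\zeta)$.

By the projection property, C4 and Lemma 3(i),

$$\langle f-\bar f,f-f_n\rangle\ge\|f-\bar f\|_{L^2}^2\ge K^{-1}\{\|\gamma(T)-\bar h(U)\|_{L^2}^2+\|\theta-a\|^2\}\ge c_1e^2$$

for a constant $c_1>0$. Therefore

$$\langle f-\hat f,f-\tilde f\rangle\ge c_1e^2-C\zeta(e+\zeta). \tag{11}$$

Let $\Delta=\vartheta_0-\vartheta$. Then

$$f-\tilde f-F^\top\Delta=\{\gamma(T)-\gamma(U)-\hat h'(U)(T-U)\}^\top Z_S .$$

By C4, $\|\hat h(U)-\gamma(U)\|_{L^2}\le C(e+\zeta)$. Taylor's formula, Hölder's inequality and Lemma 3(ii) now give

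$$\|f-\tilde f-F^\top\Delta\|_{L^2}\le Ce\{e+\omega(C(e+\zeta))\}. \tag{12}$$

Let $G=E\{(Y-\hat f)F\}=E\{(f-\hat f)F\}$. By Cauchy–Schwarz, $\|G\|\le C(e+\zeta)$. For small $\eta_0$ and large $n$, (11) and (12) give $G^\top\Delta\ge c_1e^2/2-C\zeta^2$. So for a small constant $\mu$, not depending on $\eta_0$,

$$\|\Delta-\mu G\|^2\le(1-\mu c_1/2)e^2+C\zeta^2 .$$

The coordinates of $(Y-\hat f)F$ have bounded second moments. By Lemma 1, the error after the update is at most $(1-\mu c_1/4)e+Cr_n$. This is at most $\eta_0$ for large $n$.

The identity $\|b-\beta\|^2=(\|b\|-1)^2+\|b\|\,\|b/\|b\|-\beta\|^2$ shows that normalization multiplies this error by at most $(1-\eta_0)^{-1/2}$. For small $\eta_0$, the error at the start of the next round therefore satisfies

$$e^+\le(1-\mu c_1/8)e+Cr_n\le\eta_0. \tag{13}$$

Apply Theorem 1 with $\eta=\eta_0/2$. After normalization, some run starts with error at most $\eta_0$. By (9) and Lemma 1, (13) holds in all $J$ rounds of this run with probability tending to one. For large $C_0$, its candidate satisfies $\|\hat f-f\|_{L^2}\le Cr_n$.

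*Step 3: selection.* The response and all candidates are sub-Gaussian with constant $C$. Clipping at $L=C_0\sqrt{\log n}$, denoted by $[\cdot]$, therefore changes each of them by at most $1/n$ in $L^2$. Put $f_L=E([Y]\mid X,Z)$, so that $\|f_L-f\|_{L^2}\le1/n$.

For a candidate $\hat f$, let $\psi=([Y]-[\hat f])^2-([Y]-f_L)^2$. Then

$$P\psi=\|[\hat f]-f_L\|_{L^2}^2,\qquad|\psi|\le4L^2,\qquad P\psi^2\le16L^2P\psi .$$

The logarithm of the number of candidates is at most $Cs\ell$. By Bernstein's inequality, with probability tending to one, every validation mean of $\psi$ is within $P\psi/2+CL^2s\ell/n$ of $P\psi$. The chosen candidate is thus within $Cr_n$ of $f$. Condition C4 and Lemma 3(i) give (i).

At most $\bar d$ coordinates of $\hat g$ are nonconstant, and these are bounded. Their empirical means and standard deviations differ from the population ones by $O_p(n^{-1/2})$. For the standard deviations this follows from $E\{(\mathbb P_m\psi^2)^{1/2}-(P\psi^2)^{1/2}\}^2\le\sup\psi^2/m$, applied to the centred coordinates. Together with (i), all means and standard deviations are within $Cr_n$ of those of $g_k(T)$ with probability tending to one. This proves (ii).

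Finally, each misclassified index variable contributes at least $\tau_n'^2$ to $\min_\pm\|\hat\beta\pm\beta\|^2$, which proves (iii). □

From here on, constants depend on $\gamma$ and $I$.

**Lemma 4** *Under either hypothesis of Theorem 3, there are compact sets $A_-,A_+$ in the interior of $I$ and a random triple $(Z,T_-,T_+)$ with the following properties.*

- *We have $\max A_-<\min A_+$, and $\gamma'\ne0$ on both sets.*
- *The vector $Z$ is uniform on a ball in $R^d$, and $Z^\top\gamma(T_-)=Z^\top\gamma(T_+)$.*
- *Given $Z$, the variable $T_\pm$ lies in $A_\pm$ and has a density there between two positive constants.*

*In case (i), moreover, $T_-$ is independent of $Z$, and $T_+$ is a Lipschitz function of $T_-$.*

*Proof* In case (i), let $\mathcal C(u)$ have positive length. By the area formula, $\gamma(\{\gamma'=0\})$ has length zero. The remaining interior points on each side of $u$ are covered by countably many compact intervals on which $\gamma$ is bi-Lipschitz. So there are two such intervals, $I_-$ to the left of $u$ and $I_+$ to the right, whose images share a set of positive length.

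Let $A_\pm\subset I_\pm$ be the preimages of $\gamma(I_-)\cap\gamma(I_+)$. Take $T_-$ uniform on $A_-$, and let $T_+$ be the point of $A_+$ with the same image. The map $T_-\mapsto T_+$ is bi-Lipschitz. Take $Z$ independent of $T_-$.

In case (ii), put $y_1=\gamma(t_1)$ and $y_2=\gamma(t_2)$. Work in an open subinterval of $I$ that contains the four points and on which $\gamma'\ne0$. The set $\{(z,t):z^\top\gamma'(t)=0\}$ is a $C^1$ manifold of dimension $d$. Its projection to $z$ is critical exactly where $z^\top\gamma''(t)=0$. By Sard's theorem, we can choose $z_0$ such that $\psi=z_0^\top\gamma$ has only nondegenerate critical points, no $t_i$ is critical, and $z_0^\top y_1<z_0^\top y_2$.

Between $t_1$ and $t_2$, the function $\psi$ attains each intermediate level at a point that is not a strict local extremum. There $\psi'\ne0$. By compactness, we can choose finitely many closed intervals to the left of $u$, with $\psi'\neq 0$ on each, as follows.

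- One has endpoint $t_1$. On it, $\psi$ increases away from $t_1$ and stays below $z_0^\top y_2$.
- One has endpoint $t_2$. On it, $\psi$ decreases away from $t_2$ and stays above $z_0^\top y_1$.
- On the others, $\psi$ lies strictly between these two levels.
- The interiors of their images cover $(z_0^\top y_1,z_0^\top y_2)$.

Let $A_-$ be their union, and construct $A_+$ in the same way from $t_3$ and $t_4$. These properties persist for $z$ in a small ball around $z_0$. For such $z$, the function $z^\top\gamma$ maps each of $A_\pm$ onto $[z^\top y_1,z^\top y_2]$, with bounded multiplicity and derivative bounded away from zero.

Draw $Z$ uniformly from the ball, and then a level uniformly from this interval. Draw $T_\pm$ uniformly among the preimages of the level in $A_\pm$. The conditional density of $T_\pm$ at $t$ is $|z^\top\gamma'(t)|$ divided by $z^\top(y_2-y_1)$ and by the multiplicity. It lies between two positive constants. □

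**Proof of Theorem 3** *Step 1: the models.* Take the triple of Lemma 4. Let $U$ be independent of it and uniform on a compact interval strictly between $A_-$ and $A_+$. Set $T=T_+$ with probability $(U-T_-)/(T_+-T_-)$, and $T=T_-$ otherwise. With $R=T-U$,

$$E(R\mid Z,T_-,T_+,U)=0,\qquad E(R^2\mid Z,T_-,T_+,U)=(T_+-U)(U-T_-). \tag{14}$$

Given $Z$, the pair $(T,U)$ lies in a fixed compact set and has a density there between two positive constants.

In case (i), put $\nu=\lfloor nT_-\rfloor$ and $\sigma^2=E(R^2\mid U,\nu)$. In case (ii), put $\nu=0$ and $\sigma=1$. In both cases $c\le\sigma\le C$. Let $\xi\in R^{p-1}$ and $\varepsilon$ be standard normal, independent of each other and of everything else. For a unit vector $v\in R^{p-1}$, define

$$\beta_v=\frac{(1,v)}{\sqrt2},\qquad X=\sqrt2\,\big(U,\ Rv+\sigma(\xi-vv^\top\xi)\big),\qquad Y=\gamma(T)^\top Z+\varepsilon .$$

Then $X^\top\beta_v=T$, so (2) holds with $\theta=0$.

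Conditions C1–C5 hold with a $K$ that does not depend on $n$, $p$ or $v$. The tail bounds, C2 and C3 are immediate. A projection of $X$ onto a line or plane involves only $U$, $R$ and at most two orthogonal coordinates of $\sigma\xi$. Their joint density is bounded by a multiple of a fixed isotropic normal density, which gives C1. Conditions C4 and C5 follow from independence in case (i). In case (ii) they follow from the two-sided density bound on $(T,U)$ given $Z$.

*Step 2: correlations.* Let $\Lambda=(Y,Z,U,\nu)$, and let $\tilde X$ be the last $p-1$ coordinates of $X$ divided by $\sqrt2\sigma$. Let $P_v$ be the law of $(\Lambda,\tilde X)$. Let $P_0$ give $\Lambda$ the same law and make $\tilde X$ standard normal and independent of $\Lambda$. The likelihood ratio $L_v=dP_v/dP_0$ is the conditional density of $R/\sigma$ given $\Lambda$, divided by the standard normal density, and evaluated at $v^\top\tilde X$.

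The variable $\nu$ is independent of $(Z,U)$ and takes at most $Cn$ values. Given $(Z,U)$ and $\nu=j$, the density of $T$ is at most $C/P(\nu=j)$. Conditioning also on $Y$ multiplies it by at most $e^{C(1+|Y|)}$. Since $R/\sigma$ is bounded and $|Y|\le C+|\varepsilon|$,

$$E_0L_v^2=E_vL_v\le Cn. \tag{15}$$

Let $h_j$ be the orthonormal Hermite polynomials, and put $\alpha_j=E\{h_j(R/\sigma)\mid\Lambda\}$. For standard normal variables $G_1,G_2$ with correlation $\rho$, we have $Eh_i(G_1)h_j(G_2)=1_{i=j}\rho^j$. Hence

$$E_0(L_v-1)(L_{v'}-1)=\sum_{j\ge1}E\alpha_j^2\,(v^\top v')^j .$$

Cramér's inequality $|h_j(x)|\le1.09e^{x^2/4}$ (Abramowitz and Stegun 1964, 22.14.17) gives $|\alpha_j|\le C$. Since $Y=\gamma(T_-)^\top Z+\varepsilon$, the vector $\Lambda$ is a function of $(Z,T_-,U,\varepsilon)$. So (14) gives $\alpha_1=0$. In case (i), $(T_+-U)(U-T_-)$ varies by at most $C/n$ for fixed $(U,\nu)$, so also $|\alpha_2|\le C/n$. Consequently, for $\delta=c_2n^{-1/k}$ with a small constant $c_2\le1/2$,

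$$|v^\top v'|\le\delta\quad\Longrightarrow\quad|E_0(L_v-1)(L_{v'}-1)|\le1/(4n). \tag{16}$$

*Step 3: many directions.* Form $s-1$ disjoint blocks of $m=\lfloor(p-1)/(s-1)\rfloor$ coordinates. Draw $v$ by placing $\pm(s-1)^{-1/2}$, with a random sign, at a random position of each block. For two independent draws, $(s-1)v^\top v'$ is a sum of $s-1$ independent centred variables bounded by one, each of variance $1/m$. Bernstein's inequality gives

$$P(|v^\top v'|>\delta)\le2\exp\{-c\min(s\delta,p\delta^2)\}.$$

By a union bound over pairs, there is a set $\mathcal V$ of such vectors with all pairwise $|v^\top v'|\le\delta$ and

$$|\mathcal V|\ge c\exp\{c\min(sn^{-1/k},pn^{-2/k})\}.$$

*Step 4: the oracle.* Let the oracle answer $E_0\phi$ whenever this is valid, and $E_v\phi$ otherwise. Suppose that $E_0\phi$ is invalid for $r\ge1$ elements of $\mathcal V$. For each of them, with $\pi=E_v\phi$ and $\Delta_v=\pi-E_0\phi$,

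$$0<\mathrm{Var}_0\phi\le\pi(1-\pi)+|\Delta_v|\le2n\Delta_v^2 .$$

Now $\Delta_v=\mathrm{Cov}_0(\phi,L_v)$. Sum these covariances with the signs of $\Delta_v$, and apply Cauchy–Schwarz with (15) and (16). This gives $r^2/(2n)\le Cnr+r^2/(4n)$, so $r\le Cn^2$.

Fix the random bits of the algorithm. For all but $CQn^2$ elements of $\mathcal V$, every answer is $E_0\phi$, so the output is the same. For distinct $v,v'\in\mathcal V$, we have $\|\beta_v\pm\beta_{v'}\|\ge2^{-1/2}$. Each returned vector is therefore within $1/4$ of $\pm\beta_v$ for at most one $v$. Averaging over the random bits and over $v$, some $v$ has success probability at most $CQn^2/|\mathcal V|$. □

**Proof of Corollary 1** Stage 1 uses the data only through the means of the coordinates in (5), which are sub-Gaussian. Clip such a coordinate at $C\sqrt{\log n}$ and rescale it to $[0,1]$. One query then gives its mean within $C\sqrt{\log n/n}\le\lambda_m$. The proof of Theorem 1 applies with $\gamma^*=\gamma$ and $\eta=1/4$, and gives sufficiency in both statements.

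If a contact set has positive length, then Theorem 3(i) applies. If a regular curve has two points in a contact set, their preimages are interior, so Theorem 3(ii) applies. Take $p=s^2$ and $n=\lceil s^{3/2}\rceil$, and let $s\to\infty$. For any fixed $A$, eventually $n\ge As\ell$, while the success probability with $Q=(npq)^A$ tends to zero. □

**Proof of Corollary 2** Let $d\ge2$ and $\gamma_w=\gamma+w\tanh$. We have $\gamma_w'(t)=0$ exactly when $-w=\gamma'(t)\cosh^2t$. For $t<t'$, we have $\gamma_w(t)=\gamma_w(t')$ exactly when

$$-w=\Phi(t,t'):=\frac{\gamma(t')-\gamma(t)}{\tanh t'-\tanh t}.$$

The values of $w$ that give a vanishing derivative, or a coincidence with an endpoint, lie in finitely many $C^1$ curves and points. So $\gamma_w$ is regular for almost every $w$.

On interior pairs, $\Phi$ is a $C^1$ map of two variables. If $d\ge3$, its image is null, so almost every $\gamma_w$ is injective on $I$. If $d=2$, Sard's theorem shows that $\Phi^{-1}(-w)$ is discrete for almost every $w$, so all contact sets are countable. Corollary 1 gives both genericity statements.

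For $d=2$, take a curve that follows an affine reparametrization of Example 2 on a compact subinterval of the interior of $I$. Its two crossings are transversal. By the inverse function theorem they persist under $C^1$-small perturbations. So Theorem 3(ii) applies on an open set of curves, and none of these is tractable.

For $d=1$, a monotone curve has $\mathcal C(u)\subset\{\gamma(u)\}$. A non-monotone curve has points $t<u<t'$ with $\gamma(u)$ strictly above, or strictly below, both $\gamma(t)$ and $\gamma(t')$. Then $\mathcal C(u)$ contains an interval. Non-monotonicity is an open condition, so Corollary 1 gives the remaining claims. □

## References

Abramowitz, M., Stegun, I. A. (1964). *Handbook of mathematical functions*. Washington: National Bureau of Standards.

Bruna, J., Pillaud-Vivien, L., Zweig, A. (2023). On single index models beyond Gaussian data. arXiv:2307.15804.

Chen, S., Wu, B., Lu, M., Yang, Z., Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

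Cornacchia, E., Mikulincer, D., Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. *Conference on Learning Theory*.

Damian, A., Lee, J. D., Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., Iakovidis, G., Kane, D. M., Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

Diakonikolas, I., Kane, D. M., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, *64*(2).

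Feng, S., Xue, L. (2015). Model detection and estimation for single-index varying coefficient model. *Journal of Multivariate Analysis*, *139*, 227–244.

Guan, S., Zhao, M., Cui, Y. (2023). Variable selection for single-index varying-coefficients models with applications to synergistic G×E interactions. *Electronic Journal of Statistics*, *17*, 823–857.

Hébert-Johnson, Ú., Kim, M., Reingold, O., Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Kakade, S., Kalai, A. T., Kanade, V., Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *Advances in Neural Information Processing Systems*, *24*.

Kalai, A. T., Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. *Conference on Learning Theory*.

Klopp, O., Pensky, M. (2015). Sparse high-dimensional varying coefficient model: Nonasymptotic minimax study. *Annals of Statistics*, *43*, 1273–1299.

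Lai, P., Wang, F., Zhu, T., Zhang, Q. (2021). Model identification and selection for single-index varying-coefficient models. *Annals of the Institute of Statistical Mathematics*, *73*, 457–480.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, *86*, 316–327.

Na, S., Yang, Z., Wang, Z., Kolar, M. (2019). High-dimensional varying index coefficient models via Stein's identity. *Journal of Machine Learning Research*, *20*.

Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, *2015*, 9594–9617.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Whitney, H. (1936). Differentiable manifolds. *Annals of Mathematics*, *37*, 645–680.

Wu, Y., Maggioni, M. (2026). The manifold-index model: Provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
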